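# Cover Times and Optimal Uniform Inference in High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how narrow a uniformly valid confidence band for $f$ can be in the model $Y=f(X)+g(Z)+\varepsilon$ when the high-dimensional covariate $Z$ may predict $X$ almost perfectly. The answer is given by the cover time $t_{\rm cov}$ of the Markov chain that alternately resamples $Z$ given $X$ and $X$ given $Z$. For categorical $X$, every known design and an arbitrary bounded $g$, the minimax width is of order $\min\{1,\sqrt{t_{\rm cov}/n}\}$. For smooth $f$ a corresponding formula holds under a purely local overlap condition. If the design is unknown and $g$ is sparse, a second term appears, governed by the hitting time of the chain. We construct a band that attains both terms, prove matching lower bounds, and find the exact constant in the categorical case. Bands of oracle width survive a polynomially vanishing eigenvalue, and we locate the point at which they cease to exist.

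## 1 Introduction

An additive structure keeps a regression on many covariates both flexible and estimable. When one covariate $X$ is of interest and the others are collected in $Z$, the model reads
$$Y=f(X)+g(Z)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,Z]=0. \tag{1.1}$$
It contains the fully additive model. Since Stone (1985), the central message of the theory has been that $f$ can be estimated as if $g$ were known. Lu, Kolar and Liu (2020), Gregory, Mammen and Wahl (2021) and Bach, Klaassen, Kueck and Spindler (2020) have developed inference on $f$ when $Z$ is high-dimensional.

These results rest on eigenvalue or angle conditions, which say that no function of $X$ is close to a nuisance function. The failure of such conditions is called concurvity (Buja, Hastie and Tibshirani, 1989), or lack of overlap when $X$ is a treatment. It is a natural concern in high dimensions, because every added control makes $X$ more predictable.

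The aim of this paper is to find what the dependence between $X$ and $Z$ really costs. Divide the range of $X$ into cells, and move from a cell by drawing $Z$ given that cell and then a new cell given $Z$. Let $t_{\rm cov}$ be the expected time this chain needs to visit all cells, and $t_{\rm hit}$ the largest expected time it needs to reach a given cell. For a nuisance function with $s$ active terms out of $p$, we show that the optimal width is of order
$$\text{sieve bias}\;+\;\sqrt{\frac{t_{\rm cov}}{n}}\;+\;\sqrt{t_{\rm hit}}\;\frac{s\log p}{n}, \tag{1.2}$$
under the conditions of Section 4. The smallest eigenvalue does not appear.

The closest work is that of Bach et al. (2020), who obtain bands in (1.1) by a pure sieve method. They require a well-conditioned joint dictionary and sparse auxiliary regressions of the sieve functions on the remaining terms. For a histogram sieve and a rich nuisance dictionary, the first requirement says that our chain has a spectral gap bounded away from zero. Our upper bounds need neither requirement. The bounds of Gregory et al. (2021) deteriorate as the minimal angle between the component spaces shrinks. Zhang, Chen and Giessing (2024) identify and estimate dose-response curves without positivity by integrating a derivative. To our knowledge, the optimal width as a function of the design has not been determined before.

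It is classical that variances of contrasts in two-way layouts are effective resistances (Tjur, 1991); see Jochmans and Weidner (2019) for fixed-effect regressions on networks. Ding, Lee and Peres (2012) and Zhai (2018) relate cover times to the Gaussian free field, and we use their theorems. For least squares on a fixed graph with Gaussian errors, these facts already link the largest error to a cover time. Our contribution is to show that this time is the limit for all bands under random designs, and that it remains attainable with a smooth target and a nuisance function that is unlearnable or sparse.

Our weights follow the balancing idea of Donoho (1994), Javanmard and Montanari (2014) and Armstrong, Kolesár and Kwon (2020). The lower bound for the last term of (1.2) extends the hidden-confounder argument of Cai and Guo (2017).

### 1.1 Organization of the Paper

Section 2 introduces the model and the chain. Section 3 describes the band, Section 4 states the results, and Section 5 proves them. Appendix A contains a general lower bound, Appendix B constructs ideal weights, and Appendix C lists the results we quote.

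### 1.2 Notation

We write $\mathbb E_n$ for the sample average and $\|v\|_n^2=\mathbb E_n[v^2]$. The level $\alpha\in(0,1/4)$ is fixed. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and on the parameters $c_0,\beta,r$ below. For probability measures, $P\wedge Q$ is their minimum and $\|P\wedge Q\|$ its total mass.

## 2 Setting

### 2.1 Motivation and Illustration

Let $X$ be uniform on $[0,1]$ and let $Z=\delta\lfloor X/\delta+N\rfloor$, where $N$ is an independent uniform variable. Thus $Z$ is $X$ rounded at random to a multiple of $\delta$. Distant values of $X$ never share a value of $Z$, and the spectral gap is of order $\delta^2$.

For $\beta$-smooth $f$, an argument based on the gap replaces $n$ by $n\delta^2$ in the usual rate. But the chain is a random walk with steps of size $\delta$, and it visits $m\ge1/\delta$ cells in about $m\log m+\delta^{-2}$ steps. The two costs add. We will see that the optimal width is of order
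$$\min\Big\{1,\ \Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+\frac1{\delta\sqrt n}\Big\}. \tag{2.1}$$
For $\beta=2$, the rate is unaffected by a gap as small as $n^{-1/5}$.

### 2.2 Formal Setting

We observe $n$ i.i.d. copies of $(Y,X,Z)$ obeying (1.1), with $Z$ in a standard Borel space. The *design* is the law $P$ of $(X,Z)$. We treat two cases together.

**Case C (categorical).** $X$ takes $d\ge2$ values $x_1,\dots,x_d$, each with positive probability. The cells are $I_k=\{x_k\}$, and $\mathcal F=\{f:\|f\|_\infty\le1,\ f(x_1)=0\}$. Put $a_m=0$ and $\bar a_m=1$. The index $m$ plays no role in this case.

**Case S (smooth).** $X\in[0,1]^r$, and $\mathcal F$ consists of the functions in the unit ball of the Hölder space $C^\beta$ with $f(0)=0$. For $m\ge 2$ a power of two, the cells $I_k$ are the $d=m^r$ cubes of side $1/m$. Their lower corners are $x_k$, with $x_1=0$. Put $a_m=\bar a_m=m^{-\beta}$.

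Let $|f|_m=\max_k|f(x_k)|$. For $m\ge\beta+1$, polynomial interpolation at neighbouring corners gives
$$\|f\|_\infty\le C_0(|f|_m+a_m)\qquad\text{for } f\in2\mathcal F. \tag{2.2}$$
In Case C this holds with $C_0=1$.

For a model $\mathcal M$, the *minimax half-width* $W_n(\mathcal M)$ is the infimum of all $W$ for which some band $[\hat l,\hat u]$ satisfies, under every law in $\mathcal M$,
$$\mathbb P\big(\hat l(x)\le f(x)\le\hat u(x)\ \forall x\big)\ge1-\alpha,\qquad \mathbb P\big(\|\hat u-\hat l\|_\infty\le2W\big)\ge1-\alpha .$$
The midpoint $\hat f$ of such a band obeys
$$\mathbb P(\|\hat f-f\|_\infty\le W)\ge1-2\alpha. \tag{2.3}$$

Put $\pi_k(z)=P(X\in I_k\mid Z=z)$, $\pi_k=P(X\in I_k)$ and
$$c_{kl}=\mathbb E[\pi_k(Z)\pi_l(Z)].$$
The *backfitting chain* moves from $k$ to $l$ with probability $c_{kl}/\pi_k$. It is the random walk on the network with conductances $c_{kl}$, which sum to one. Its cover time $t_{\rm cov}$ and hitting time $t_{\rm hit}$ are taken from the worst starting cell. They depend on $m$, and are infinite if the chain is reducible.

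Define
$$\mathcal E(f)=\mathbb E[\operatorname{Var}(f(X)\mid Z)]=\min_G\mathbb E[(f(X)-G(Z))^2].$$
We identify $\theta\in\mathbb R^d$ with the step function equal to $\theta_k$ on $I_k$. Then $\mathcal E(\theta)=\frac12\sum_{k,l}c_{kl}(\theta_k-\theta_l)^2$ is the Dirichlet form of the chain. For an irreducible chain, the effective resistances are
$$R(k,l)=\sup_\theta\frac{(\theta_k-\theta_l)^2}{\mathcal E(\theta)},\qquad R=\max_{k,l}R(k,l).$$
Taking the indicator of $I_k$ shows that $R(k,l)\ge1/\pi_k$ for $l\ne k$. In particular $R\ge d$.

The *Gaussian free field* $\eta$ has density proportional to $e^{-\mathcal E(\theta)/2}$ on $\{\theta_1=0\}$, so that $\mathbb E(\eta_k-\eta_l)^2=R(k,l)$. With $M=\mathbb E\max_k\eta_k$, the facts (C.1) and (C.2) of Appendix C give
$$t_{\rm hit}\asymp R,\qquad t_{\rm cov}\asymp M^2,\qquad R\lesssim M^2. \tag{2.4}$$

We consider two models, both with $f\in\mathcal F$.

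- In $\mathcal M_0(P)$ the design $P$ is known, as in a designed experiment. The function $g$ is arbitrary with $\|g\|_\infty\le1$, and $\mathbb E[\varepsilon^2\mid X,Z]\le1$.
- In $\mathcal M_s(\mathcal P)$ the design is an unknown member of $\mathcal P$, and $g=\gamma^T\psi+b$. Here $\psi=(\psi_1,\dots,\psi_p)^T$ is a dictionary of functions of $Z$, $\|\gamma\|_0\le s$ with $s\ge1$, and $b$ lies in a known class $\mathcal B$ of approximation errors. Given $(X,Z)$, the error is centred normal with unknown variance $\sigma^2(X,Z)\le1$.

## 3 Estimation

### 3.1 Estimation and Algorithm

We describe the band for the sparse model. Let $c_0$ be the constant of Assumption A.2 below, and put
$$\kappa=\sqrt{c_0}/4,\qquad \lambda=\sqrt{2\log(6p/\alpha)/n}.$$
Fix $\tau\in(0,1/4]$, with $\tau=1/4$ unless stated otherwise.

Let $\xi_1,\dots,\xi_n$ be independent standard normal multipliers. For weights $w=(w_1,\dots,w_d)$ with $w_k\in\mathbb R^n$, define a critical value, a bias and an imbalance:
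$$\begin{aligned}
q(w)&=\mathbb E_\xi\max_k|\mathbb E_n[w_k\xi]|+\sqrt{2\log(3/\alpha)/n}\,\max_k\|w_k\|_n,\\
B(w)&=\max_k\sup_{f\in\mathcal F,\,b\in\mathcal B}\big\{|\mathbb E_n[w_k(f+b)]-f(x_k)|-\tau|f|_m\big\},\\
\mu(w)&=\max_{k,j}|\mathbb E_n[w_k\psi_j]|.
\end{aligned}$$
These are convex in $w$, and so is the radius
$$\rho_m(w)=\frac{(1+2\tau)q(w)+2B(w)+4\kappa^{-2}s\lambda\mu(w)+a_m}{1-2\tau}.$$

**Algorithm 1.**

1. Minimize $\rho_m(w)$ subject to
$$C_0\sqrt s\,\mu(w)\le\kappa\tau. \tag{3.1}$$
In Case S, minimize also over powers of two $m\ge\beta+1$ with $m^r\le n$. Call the minimum $\hat\rho$.
2. Find $(\tilde f,\tilde b,\tilde\gamma)\in\mathcal F\times\mathcal B\times\mathbb R^p$ with minimal $\|\tilde\gamma\|_1$ such that $\hat\varepsilon=Y-\tilde f-\tilde b-\tilde\gamma^T\psi$ satisfies
$$\|\mathbb E_n[\psi\hat\varepsilon]\|_\infty\le\lambda,\qquad\max_k|\mathbb E_n[w_k\hat\varepsilon]|\le q(w).$$
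3. Set $\hat\theta_k=\tilde f(x_k)+\mathbb E_n[w_k\hat\varepsilon]$.
4. Report the lower and upper envelopes of $\{f\in\mathcal F:\max_k|f(x_k)-\hat\theta_k|\le\hat\rho\}$.

If the set in step 2 or 4 is empty, report $\hat l=\hat u=0$. By (2.2), the width is at most $3C_0\hat\rho$. In Case C it is at most $2\hat\rho$.

### 3.2 Practical Considerations

The algorithm estimates neither the chain nor a conditional density. The weights and the number of cells are chosen from the covariates alone, so their selection does not affect coverage. Step 1 is always feasible, since $w=0$ satisfies (3.1).

The weights for different cells are chosen jointly. This lets the critical value exploit the strong correlation between cells that concurvity creates. The user must supply bounds on the smoothness, the sparsity and the noise level, as well as $c_0$.

## 4 Main Results

Fix $c_0\in(0,1)$. Below, $c_1>0$ is a sufficiently small constant depending only on $\alpha,c_0,\beta,r$. Let $P_x$ denote the law of $Z$ given $X=x$.

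**Assumption A.1** (Case S only).

(i) $X$ has a density with values in $[c_0,1/c_0]$.

(ii) For some $\delta\in(0,1]$, $\|P_x\wedge P_y\|\ge c_0$ whenever $\|x-y\|_\infty\le\delta$.

Part (ii) asks only that neighbouring values of $X$ occur in overlapping populations. The radius $\delta$ may tend to zero. We call a power of two $m$ *admissible* if $m\ge\max\{2/\delta,\beta+1\}$. In Case C, A.1 and admissibility impose nothing.

**Theorem 1.** *(i) In Case C, for every design $P$ and every $n$,*
$$W_n(\mathcal M_0(P))\asymp\min\big\{1,\sqrt{t_{\rm cov}/n}\big\},$$
*with constants depending only on $\alpha$.*

*(ii) In Case S, assume A.1 and let $\Psi_n$ be the minimum of $m^{-\beta}+\sqrt{t_{\rm cov}(m)/n}$ over admissible $m$. Then*
$$\min\{\delta^\beta,\Psi_n\}\lesssim W_n(\mathcal M_0(P))\lesssim\Psi_n .$$

We turn to unknown designs.

**Assumption A.2.**

(i) $|\psi_j|\le1$ for all $j$, and $\mathbb E[\psi\psi^T]\succeq c_0I$.

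(ii) $\mathcal B$ is convex, symmetric and compact in the sup-norm. Its elements satisfy $\|b\|_\infty^2\le s\log p/n$, and its covering numbers satisfy $\int_0^1\sqrt{\log N(u,\mathcal B,\|\cdot\|_\infty)}\,du\le1/c_0$.

(iii) In Case C, $d\le s$. In Case S, $\beta>r/2$.

(iv) $p\ge n\ge3$ and $s\log p\,\log^3n\le c_1n$.

The eigenvalue condition in (i) concerns the nuisance dictionary alone. Nothing in A.2 restricts the dependence between $X$ and $Z$. Put
$$\Delta_m=\sqrt{\frac{t_{\rm cov}}n}+\sqrt{t_{\rm hit}}\,\frac{s\log p}{n},$$
and consider the growth condition
$$t_{\rm hit}\,s\log p\le c_1n. \tag{4.1}$$

**Theorem 2.** *In the sparse model under A.2, the band of Algorithm 1 covers $f$ with probability at least $1-\alpha$. If A.1 also holds and an admissible $m$ satisfies (4.1), then with probability at least $1-\alpha$ its width is at most $C(a_m+\Delta_m)$.*

A matching lower bound requires a nuisance class that is able to confound $f$.

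**Assumption A.3.**

(i) For each $f\in\mathcal F$, $\mathbb E[f(X)\mid Z]=\gamma^T\psi+b$ for some $b\in\mathcal B$ and some $\gamma$ with $\|\gamma\|_0\le s/2$.

(ii) $Z=(U,V)$, where $V$ is uniform on $\{-1,1\}^{p'}$ and independent of $(X,U)$. The coordinates of $V$ belong to the dictionary, $p'\ge p/2$, and $n^3\le p\le\exp(n^{1/4})$.

Part (i) is a form of auxiliary sparsity, and we use it only for lower bounds. For example, A.2(i) and A.3(i) both hold if $U$ takes at most $s/2$ values with comparable probabilities, and the dictionary consists of $V$ and a cosine basis for the functions of $U$.

Let $\mathcal N(P)$ be the set of designs that satisfy A.1 and A.2(i) with $c_0/2$ in place of $c_0$, and whose form lies between $\mathcal E/2$ and $2\mathcal E$.

**Theorem 3.** *Let $P$ satisfy A.1–A.3, and let an admissible $m$ satisfy (4.1). Then*
$$\min\{\bar a_m,\Delta_m\}\lesssim W_n\big(\mathcal M_s(\mathcal N(P))\big)\lesssim a_m+\Delta_m .$$

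In Case C this says $W_n\asymp\Delta_m$, because (4.1) and (C.1) imply $\Delta_m\lesssim1$. In Case S the bounds meet at the resolution that balances the two terms. Precisely, suppose that $\Delta_m\le m^{-\beta}$, that $\Delta_{2m}>(2m)^{-\beta}$, and that both resolutions satisfy (4.1). Then $W_n\asymp m^{-\beta}$. This is formula (1.2).

The cover time also determines the exact constant.

**Theorem 4.** *In Case C, consider a sequence of designs satisfying A.2 and A.3(i), with*
$$t_{\rm hit}=o(t_{\rm cov}),\qquad s\log p=O(\sqrt n),\qquad t_{\rm hit}\,s\log p=o(n).$$
*Then*
$$W_n(\mathcal M_s(\{P\}))=(1+o(1))\sqrt{2\,t_{\rm cov}/n}.$$
*Without knowledge of $P$, Algorithm 1 with any fixed $\tau$ has half-width at most $\big(\frac{1+2\tau}{1-2\tau}+o_P(1)\big)\sqrt{2t_{\rm cov}/n}$.*

If $X$ is uniform and independent of $Z$, then $t_{\rm cov}\sim d\log d$ is the coupon collector's time. Theorem 4 then returns the familiar $\sqrt{2d\log d/n}$.

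Finally we determine how much overlap the oracle property needs. Let $h_n=(\log n/n)^{1/(2\beta+r)}$, so that $h_n^\beta$ is the optimal width when $g$ is known. Put
$$\delta_n^*=\begin{cases}\sqrt{h_n/\log n},&r=1,\\ h_n\sqrt{\log n},&r=2,\\ h_n,&r\ge3.\end{cases}$$
Call a design satisfying A.1 *tight* if $\|X-\chi(Z)\|_\infty\le\delta/c_0$ almost surely, for some $[0,1]^r$-valued function $\chi$. Coordinatewise random rounding is an example, with overlap radius half the mesh and $c_0=2^{-r}$.

**Corollary 1.** *Consider Case S under A.1 with $\delta=\delta_n$.*

*(i) If $\delta_n\gtrsim\delta_n^*$, then $W_n(\mathcal M_0(P))\asymp h_n^\beta$. If also A.2 holds and $s\log p\lesssim\sqrt n$, then for large $n$ Algorithm 1 has width $O(h_n^\beta)$ with probability at least $1-\alpha$.*

*(ii) If $\delta_n=o(\delta_n^*)$ and the designs are tight, then $W_n/h_n^\beta\to\infty$ in $\mathcal M_0(P)$. Under A.3(i) the same holds in $\mathcal M_s(\{P\})$.*

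*(iii) For $r=1$ and tight designs, $W_n(\mathcal M_0(P))$ has the order (2.1).*

**Comment 4.1.** The three cases reflect Pólya's theorem. For $r\ge3$ the lattice walk is transient, and overlap within one bandwidth suffices. For $r\le2$ it is recurrent, and more overlap is needed.

**Comment 4.2.** Every finite connected network arises in Case C, with its lazy random walk. Let $Z$ be an edge drawn in proportion to its conductance, and let $X$ be a random endpoint. Paths have $t_{\rm cov}\asymp t_{\rm hit}$, whereas planar grids have $t_{\rm cov}\asymp t_{\rm hit}\log d$. So the usual factor $\sqrt{\log d}$ for uniformity is needed for some designs and not for others.

**Comment 4.3.** Theorem 2 extends to errors with $\mathbb E[\varepsilon^4\mid X,Z]\le3$ if also $t_{\rm hit}\log d\lesssim\sqrt n$. Enlarge $\lambda$ by a constant factor. Replace $q(w)$ by $3/\alpha$ times the supremum, over such error laws, of the conditional mean of $\max_k|\mathbb E_n[w_k\varepsilon]|$ given the covariates. The argument is Step 3 of the proof of Theorem 2.

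**Comment 4.4 (scope).** Some condition like A.1(ii) is needed in Case S. If $Z=1\{X\ge1/2\}$, the chain is reducible, yet continuity identifies $f$. We do not determine the width for general designs once it exceeds $\delta^\beta$, or in the sparse model when (4.1) fails. Without A.3, formula (1.2) is only an upper bound. Our assumptions and those of Bach et al. (2020) are not nested, since they allow local nuisance dictionaries and restrict only linear projections.

## 5 Proofs

### Proof of Theorem 1

Suppose first that the chain is reducible, which by Lemma B.1 can happen only in Case C. Let $f$ be the indicator of a communicating class not containing $x_1$. Then $f(X)=\mathbb E[f(X)\mid Z]$ almost surely. So $(f,-\mathbb E[f(X)\mid Z])$ and $(0,0)$ give the same law, and $W_n\ge1/2$ by (2.3). Since always $W_n\le1$, we may now assume irreducibility.

**Step 1: Upper bound.** We estimate each link of a chaining decomposition robustly, as Bartl and Mendelson (2025) do for general classes. Let $w_k$ be the weights of Lemma B.2 and put $\zeta_k=w_kY$. As $\mathbb E[Y^2\mid X,Z]\le5$,
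$$|\mathbb E\zeta_k-f(x_k)|\le Aa_m,\qquad\mathbb E(\zeta_k-\zeta_l)^2\le5AR(k,l),\qquad\zeta_1=0 .$$

Suppose $\mathbb E\zeta^2\le v^2$ and clip $\zeta$ at $\pm v\sqrt{n/u}$. This changes its mean by at most $v\sqrt{u/n}$. By Bernstein's inequality, the clipped sample mean is within $4v\sqrt{u/n}$ of $\mathbb E\zeta$ with probability at least $1-2e^{-u}$, for every $u>0$.

By (C.3) there are maps $\Pi_j$ of $\{1,\dots,d\}$ into itself with at most $2^{2^j}$ values, such that $\Pi_0\equiv1$, $\Pi_j$ is eventually the identity, and
$$\max_k\sum_{j\ge1}2^{j/2}\sqrt{R(\Pi_jk,\Pi_{j-1}k)}\lesssim M .$$
Estimate the mean of each link $\zeta_{\Pi_jk}-\zeta_{\Pi_{j-1}k}$ by the clipped mean with $u=C2^j$. Let $\hat\theta_k$ be the sum of these estimates over $j$.

Level $j$ has at most $2^{2^{j+1}}$ links. So for large $C$, a union bound gives
$$\max_k|\hat\theta_k-f(x_k)|\lesssim a_m+M/\sqrt n$$
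with probability at least $1-\alpha$. Form the envelope as in step 4 of Algorithm 1. The upper bounds follow from (2.2) and (2.4).

**Step 2: Lower bound.** By Lemma B.1 we may apply Lemma A.1 with $Q=A\mathcal E$. For each admissible $m$ this gives
$$W_n\gtrsim\min\{\bar a_m,\sqrt{t_{\rm cov}/n}\}, \tag{5.1}$$
which proves (i).

For (ii), let $m$ be the smallest admissible value with $\sqrt{t_{\rm cov}(m)/n}>m^{-\beta}$. Then $W_n\gtrsim m^{-\beta}$. If $m/2$ is admissible, then $\Psi_n\le2(m/2)^{-\beta}$. Otherwise $m\lesssim1/\delta$. ∎

### Proof of Theorem 2

**Step 1: Coverage.** Condition on the covariates, which fixes $m$ and $w$. A union bound gives $\|\mathbb E_n[\psi\varepsilon]\|_\infty\le\lambda$ except with probability $\alpha/3$. Anderson's and Borell's inequalities give $\max_k|\mathbb E_n[w_k\varepsilon]|\le q(w)$ except with probability $\alpha/3$. By (C.5), outside a set of covariates of probability $\alpha/3$,
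$$\kappa\|v\|_1\le\sqrt s\,\|v^T\psi\|_n\quad\text{whenever }\|v_{S^c}\|_1\le\|v_S\|_1\text{ for some }|S|\le s. \tag{5.2}$$
We work on the intersection of these events. There the truth is feasible in step 2 of the algorithm.

Put $D=\tilde f-f$, $D'=\tilde b-b$ and $v=\tilde\gamma-\gamma$, so that $\varepsilon-\hat\varepsilon=D+D'+v^T\psi$. Since $\|\tilde\gamma\|_1\le\|\gamma\|_1$, inequality (5.2) applies to $v$. The first constraint in step 2 yields
$$\|v^T\psi\|_n^2\le2\lambda\|v\|_1+(\|D\|_\infty+2\sqrt s\lambda)\|v^T\psi\|_n .$$
Hence $\|v\|_1\le4s\lambda/\kappa^2+\sqrt s\|D\|_\infty/\kappa$. By (2.2) and (3.1),
$$\mu(w)\|v\|_1\le4\kappa^{-2}s\lambda\mu(w)+\tau(|D|_m+a_m).$$

Now decompose
$$\hat\theta_k-f(x_k)=\mathbb E_n[w_k\varepsilon]+\big\{D(x_k)-\mathbb E_n[w_k(D+D')]\big\}-\mathbb E_n[w_kv^T\psi].$$
The term in braces is at most $2B(w)+\tau|D|_m$ in absolute value, because $D/2\in\mathcal F$ and $D'/2\in\mathcal B$. Let $e^*=\max_k|\hat\theta_k-f(x_k)|$. The second constraint in step 2 gives $|D|_m\le e^*+q(w)$. Therefore
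$$e^*\le q(w)+2B(w)+4\kappa^{-2}s\lambda\mu(w)+a_m+2\tau(e^*+q(w)).$$
This says $e^*\le\hat\rho$, so the band covers $f$.

**Step 2: Width.** It suffices to evaluate $\rho_m$ at the ideal weights $w_k(X_i,Z_i)$ of Lemma B.2. Put $\chi_n=\sqrt{Rs\log p/n}\le\sqrt{2c_1}$, and note that $d\le R\le n\le p$.

For $N$ variables $\zeta_j$ with $\mathbb E\zeta_j^2\lesssim R$ and $|\zeta_j|\lesssim R$, Bernstein's inequality gives
$$\mathbb E\max_{j\le N}|(\mathbb E_n-\mathbb E)\zeta_j|\lesssim\sqrt{R\log(2N)/n}+R\log(2N)/n. \tag{5.3}$$

*Imbalance.* The variables $w_k\psi_j$ are centred, so (5.3) gives $\mathbb E\mu(w)\lesssim\sqrt{R\log p/n}$. Thus (3.1) holds except with probability $C\chi_n/\tau$, and
$$\mathbb E[s\lambda\mu(w)]\lesssim\sqrt R\,s\log p/n. \tag{5.4}$$

*Critical value.* Let $\Theta^2=\max_{k\ne l}\|w_k-w_l\|_n^2/R(k,l)$. The variables $(w_k-w_l)^2/R(k,l)$ have mean at most $A$ and are bounded by $A^2R$. So (5.3) gives $\mathbb E(\Theta^2-A)_+\lesssim\chi_n$. Since $w_1=0$, the Sudakov–Fernique and Borell inequalities give
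$$q(w)\le\Theta\,(M+C\sqrt R)/\sqrt n. \tag{5.5}$$

*Bias.* Put $\mathcal H=\mathcal F+\mathcal B$ in Case S and $\mathcal H=\mathcal B$ in Case C. Let $H=\sup_{\phi\in\mathcal H}\|\phi\|_\infty\le2$. The sup-norm entropy integral of $\mathcal H$ is bounded. This follows from A.2(ii) and (iii), since the Hölder ball has entropy $O(u^{-r/\beta})$.

Given the covariates, the Gaussian process $\sqrt n\,\mathbb E_n[\xi w_k\phi]$ has increments with standard deviation at most
$$\Theta\big(H\sqrt{R(k,l)}+\sqrt R\,\|\phi-\phi'\|_\infty\big).$$
Gaussian symmetrization and (C.3) therefore give
$$\mathbb E\,\Xi\lesssim(HM+\sqrt R)/\sqrt n,\qquad\text{where }\ \Xi=\max_k\sup_{\phi\in\mathcal H}|(\mathbb E_n-\mathbb E)[w_k\phi]|. \tag{5.6}$$

In Case S, Lemma B.2 gives $B(w)\le Aa_m+\Xi$. In Case C, apply (5.3) to the $d2^d$ variables $w_k\theta(X)$ with $\theta\in\{-1,1\}^d$, and use $d\le s$. Except with probability $C\chi_n/\tau$, we get $|(\mathbb E_n-\mathbb E)[w_kf]|\le\tau|f|_m$ for all $k$ and $f$. On that event $B(w)\le\Xi$.

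For small $c_1$, Markov's inequality, (5.4)–(5.6) and (2.4) now show that $\hat\rho\lesssim a_m+\Delta_m$ with probability at least $1-\alpha$.

**Step 3: Errors with four moments.** Since $|\psi_j|\le1$, symmetrization gives $\mathbb E\|\mathbb E_n[\psi\varepsilon]\|_\infty\lesssim\sqrt{\log p/n}$. With the changes of Comment 4.3, Step 1 then holds by Markov's inequality.

Put $\tilde\Theta^2=\max_{k\ne l}\mathbb E_n[(w_k-w_l)^2\varepsilon^2]/R(k,l)$, and take expectations given the covariates. Gaussian symmetrization and Sudakov–Fernique bound the new critical value by $CMn^{-1/2}\sup\mathbb E\tilde\Theta$. By (C.6) and $\mathbb E\max_i\varepsilon_i^2\lesssim\sqrt n$,
$$\mathbb E\tilde\Theta^2\lesssim\Theta^2+R\log(d)/\sqrt n .$$
So Step 2 holds as well. ∎

### Proof of Theorem 3

By (2.4) and Anderson's inequality, $t_{\rm hit}$ and $t_{\rm cov}$ vary by bounded factors over $\mathcal N(P)$. The upper bound is therefore Theorem 2, with $c_0/2$ in place of $c_0$.

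By A.3(i), the bound (5.1) holds in the sparse model. This proves the lower bound if $s\log p\le\sqrt n$. Otherwise $s\ge\log p$ by A.3(ii), and it remains to show that
$$W_n\gtrsim\min\{\bar a_m,\sqrt R\,s\log p/n\}. \tag{5.7}$$

**Step 1: The alternatives.** Since $\sqrt{R(\cdot,\cdot)}$ is a metric, some $k$ has $R(1,k)\ge R/4$. Let $\theta^*\in[0,1]^d$ minimize $\mathcal E$ subject to $\theta_1=0$ and $\theta_k=1$. With the interpolant $f_\theta$ of Appendix A, put
$$\phi=f_{\theta^*}(X)-\mathbb E[f_{\theta^*}(X)\mid U].$$
Then $|\phi|\le1$, and $\mathbb E\phi^2\le4A/R$ by Lemma B.1.

Let $s'=\lceil s/2\rceil$. For a small constant $\epsilon_0$, and with $c_2$ from (A.1), set
$$\omega_2=\sqrt{\epsilon_0\log p/n},\qquad\omega_1=\min\Big\{\sqrt R\,\omega_2,\ \frac{c_2\bar a_m}{s'\omega_2}\Big\},\qquad T=\omega_1\phi-\omega_2Y .$$
By (4.1), $s'\omega_1^2\le\epsilon_0$ and $s'\omega_2^2\le\epsilon_0$.

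Let $\mathbb P_0$ be the law with design $P$, $f=g=0$ and standard normal errors. For $S\subset\{1,\dots,p'\}$ of size $s'$, put $\Sigma_S=\sum_{j\in S}V_j$ and
$$\frac{d\mathbb P_S}{d\mathbb P_0}=\frac{\exp(T\Sigma_S-s'T^2/2)}{\mathbb E_0L},\qquad L=\big(e^{-T^2/2}\cosh T\big)^{s'} .$$
Since $t^2/2-t^4\le\log\cosh t\le t^2/2$, we have $1-s'T^4\le L\le1$. In particular $\mathbb E_0[L\mid X,U]\ge1-C\epsilon_0^2$.

Completing the square shows that under $\mathbb P_S$, given $(X,Z)$,
$$Y\sim N\Big(\frac{s'\omega_1\omega_2\phi-\omega_2\Sigma_S}{1+s'\omega_2^2},\ \frac1{1+s'\omega_2^2}\Big).$$
So (1.1) holds with $f=\vartheta f_{\theta^*}$, where $\vartheta=s'\omega_1\omega_2/(1+s'\omega_2^2)$. This $f$ lies in $\mathcal F$ by (A.1), and the corresponding $g$ has the required form by A.3. Moreover $\|f\|_\infty=\vartheta$, which has the order of the right side of (5.7).

**Step 2: The designs lie in $\mathcal N(P)$.** Under $\mathbb P_S$, the law of $(X,U)$ has density $1+O(\epsilon_0^2)$ relative to $P$. This gives A.1(i) with $c_0/2$, and the upper bound $2\mathcal E$ on the form.

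Integrate out $Y$ and apply Jensen's inequality. The density of $(X,Z)$ relative to $P$ is then at least $\exp(\omega_1\phi\Sigma_S-\epsilon_0)$. Because $\mathbb E[\phi\mid Z]=0$, a second application shows that the density of $Z$ is at least $e^{-\epsilon_0}$. This gives A.2(i) with $c_0/2$.

Under $P$, the event $\{|\Sigma_S|\le3\sqrt{s'}\}$ has probability at least $8/9$ and is independent of $(X,U)$. On it, the density of $(X,Z)$ is at least $1-C\sqrt{\epsilon_0}$. Hence the form and the overlaps $\|P_x\wedge P_y\|$ keep at least a fraction $\frac89(1-C\sqrt{\epsilon_0})\ge\frac12$ of their values.

**Step 3: The alternatives cannot be detected.** Let $d\tilde{\mathbb P}=L\,d\mathbb P_0/\mathbb E_0L$. The squared Hellinger distance between $\tilde{\mathbb P}$ and $\mathbb P_0$ is at most
$$4\,\mathbb E_0(1-\sqrt L)^2\le4s'^2\,\mathbb E_0T^8\lesssim s'^2\Big(\frac{\omega_1^8}R+\omega_2^8\Big)\lesssim\frac{\epsilon_0^4\log p}{s'n}\lesssim\frac{\epsilon_0^4}{n}.$$
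So their $n$-fold products are within $C\epsilon_0^2$ in total variation.

Under $\tilde{\mathbb P}$ the vector $V$ is uniform and independent of $T$, and $d\mathbb P_S/d\tilde{\mathbb P}=\prod_{j\in S}(1+V_j\tanh T)$. If $|S\cap S'|=J$, the inner product of two such likelihood ratios is
$$\tilde{\mathbb E}(1+\tanh^2T)^J\le1+2J\,\mathbb E_0\big[T^2e^{s'T^2}\big]\le1+C\epsilon_0J\log p/n .$$
Here we used $s'T^2\le2\epsilon_0(1+Y^2)$ and $\omega_1^2\mathbb E\phi^2\lesssim\omega_2^2$.

Draw $S$ and $S'$ independently and uniformly. Then $J$ is hypergeometric, and its exponential moments are at most those of the binomial law with parameters $s'$ and $s'/p'$. The $\chi^2$-divergence of the mixture of the $\mathbb P_S^n$ from $\tilde{\mathbb P}^n$ therefore satisfies
$$1+\chi^2\le\mathbb E\,p^{C\epsilon_0J}\le\exp(2s^2p^{C\epsilon_0-1})\le\exp(2p^{-1/6}),$$
for small $\epsilon_0$, since $s^3\le p$.

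A small $c_1$ forces $p$ to be large. So the mixture is at total variation distance less than $1-4\alpha$ from $\mathbb P_0^n$. If (2.3) held with $W<\vartheta/2$, the event $\{\|\hat f\|_\infty\le W\}$ would have probability at least $1-2\alpha$ under $\mathbb P_0^n$ and at most $2\alpha$ under the mixture. This contradiction proves (5.7). ∎

### Proof of Theorem 4

By (C.2), $M^2\sim2t_{\rm cov}$ and $R=o(M^2)$.

For the upper bound, return to Step 2 of the proof of Theorem 2. Now $A=1$, $a_m=0$, $\chi_n\to0$ and $H\to0$. So (5.5) gives $q(w)\le(1+o_P(1))M/\sqrt n$, while (5.4) and (5.6) are $o(M/\sqrt n)$. This proves the claim about Algorithm 1. As $\tau$ is arbitrary, the upper bound on $W_n$ follows.

For the lower bound, use the prior in the proof of Lemma A.1 with $Q=\mathcal E$ and scale $\varsigma=K/\sqrt n$, for a fixed $K$. By (C.1), $t_{\rm cov}=o(n)$, so $f_\theta\in\mathcal F$ with probability tending to one.

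In the notation of that proof, $\mathbb E\Lambda=K^2I$. Also $\|v_i\|_2^2\le\varsigma^2R$, because $|\theta(X)-\mathbb E[\theta(X)\mid Z]|^2\le R\,\mathcal E(\theta)$. Since $R\log d=o(n)$, (C.7) gives $\Lambda\preceq(K^2+1)I$ with probability tending to one.

By Anderson's inequality, the Bayes probability that $\|\hat f-f\|_\infty\le W$ is then at most
$$\mathbb P\Big(\frac{K}{\sqrt{K^2+2}}\,\frac{\|\eta\|_\infty}{\sqrt n}\le W\Big)+o(1).$$
Borell's inequality gives $\|\eta\|_\infty/M\to1$ in probability. So (2.3) forces $\liminf\sqrt nW_n/M\ge K/\sqrt{K^2+2}$. Let $K\to\infty$. ∎

### Proof of Corollary 1

Write $k\sim l$ if two cells share a face. Let $R^{\rm grid}$ be the resistance of this grid with unit conductances, and $\Gamma(m)$ the expected maximum of its free field. By (C.8), $\Gamma(m)$ has order $\sqrt m$, $\log m$ and $\sqrt{\log m}$ for $r=1$, $r=2$ and $r\ge3$.

**Upper bounds.** Let $m_0\asymp1/\delta$ be the smallest admissible value, and let $m\ge m_0$. Apply (B.1) at resolution $m_0$ to step functions of resolution $m$. If $k'$ denotes the coarse cell containing $k$, this gives
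$$R(k,l)\lesssim m^r+m_0^r\,R^{\rm grid}(k',l').$$
Compare $\eta$ by Sudakov–Fernique with the sum of a white noise and an independent coarse free field. We obtain
$$t_{\rm cov}(m)\lesssim m^r\log m+m_0^r\,\Gamma(m_0)^2. \tag{5.8}$$

If $\delta\gtrsim\delta_n^*$, some admissible $m$ has order $1/h_n$, and (5.8) is $O(h_n^{-r}\log n)=O(nh_n^{2\beta})$. Theorem 1 gives the upper bound in (i).

If $\beta>r/2$, then moreover $t_{\rm hit}\le t_{\rm cov}=o(\sqrt n)$. So $s\log p\lesssim\sqrt n$ implies (4.1) for large $n$, and $\Delta_m\lesssim h_n^\beta$. Theorem 2 applies.

For the upper bound in (iii), take $m\asymp\max\{1/h_n,1/\delta\}$ in (5.8).

**Lower bounds.** Lemma A.1 with $Q(\theta)=C\|\theta\|_2^2/d$ and $m\asymp1/h_n$ gives $W_n\gtrsim h_n^\beta$.

Now let the design be tight and $2\le m\le1/\delta$. The segment from $X$ to $\chi(Z)$ meets a bounded number of cells. On each cell, $\|\nabla f_\theta\|$ is at most $Cm$ times the largest difference of adjacent coefficients nearby. Hence
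$$\mathcal E(f_\theta)\le\mathbb E\big(f_\theta(X)-f_\theta(\chi(Z))\big)^2\le C\delta^2m^{2-r}\sum_{k\sim l}(\theta_k-\theta_l)^2,$$
and Lemma A.1 gives
$$W_n\gtrsim\min\Big\{m^{-\beta},\ \frac{m^{r/2-1}\Gamma(m)}{\delta\sqrt n}\Big\}.$$

- For $r=1$, take $m=2$. This proves (ii) and (iii), the case $\delta>1/2$ being covered by $W_n\gtrsim h_n^\beta$.
- For $r=2$, take $m\asymp h_n^{-1/2}$. The two terms have orders $h_n^{\beta/2}$ and $h_n^\beta\delta_n^*/\delta$.
- For $r\ge3$, note that the bound remains valid when $\delta$ is enlarged. So we may assume $\delta=u_nh_n$ with $1/\log n\le u_n\to0$. Take $m\asymp u_n^{1/r}/h_n$. The two terms have orders $h_n^\beta u_n^{-\beta/r}$ and $h_n^\beta u_n^{-1/2-1/r}$. ∎

## Appendix A. A general lower bound for bands

For $\theta\in\mathbb R^d$ we define an interpolant $f_\theta$ with $f_\theta(x_k)=\theta_k$. In Case C it is $\theta$ itself.

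In Case S, fix a smooth $\varphi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $r=1$ put $f_\theta(x)=\theta_k+(\theta_{k+1}-\theta_k)\varphi(m(x-x_k))$ on $I_k$, with $\theta_{d+1}=\theta_d$. For $r>1$ take the tensor product of this scheme.

On each cell, $f_\theta$ is a convex combination of the coefficients of the cells touching it. Also $\|f_\theta\|_{C^\beta}\lesssim m^\beta\|\theta\|_\infty$. So in both cases there is $c_2>0$ such that
$$\theta_1=0,\quad\|\theta\|_\infty\le c_2\bar a_m\quad\Longrightarrow\quad f_\theta\in\mathcal F. \tag{A.1}$$

**Lemma A.1.** *Suppose that for every $f\in\mathcal F$ the model contains the law with design $P$, $g=-\mathbb E[f(X)\mid Z]$ and standard normal errors. Let $Q$ be a positive definite quadratic form on $\{\theta_1=0\}$ with $\mathcal E(f_\theta)\le Q(\theta)$. Let $M_Q$ be the expected sup-norm of the Gaussian vector with density proportional to $e^{-Q/2}$. Then*
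$$W_n\gtrsim\min\{\bar a_m,M_Q/\sqrt n\}.$$

The proof does not need the empirical information matrix to concentrate, so there is no condition on $n$.

*Proof.* Write that Gaussian vector as $FG$, where $G$ is standard normal in $\mathbb R^{d-1}$ and $Q(Fu)=\|u\|_2^2$. Use the prior $\theta=\varsigma FG$ with
$$\varsigma=\tfrac18\min\{n^{-1/2},\,c_2\bar a_m/M_Q\},$$
and put $f=f_\theta$ and $g=-\mathbb E[f_\theta(X)\mid Z]$. By (A.1) and Markov's inequality, $f\notin\mathcal F$ with probability at most $1/8$.

The data are $Y_i=v_i^TG+\varepsilon_i$, where $v_i$ depends only on $(X_i,Z_i)$. The matrix $\Lambda=\sum_iv_iv_i^T$ satisfies $\mathbb E\Lambda\preceq n\varsigma^2I\preceq I/64$. The posterior of $G$ is normal with covariance $(I+\Lambda)^{-1}$. Put
$$\Phi(\Lambda)=\mathbb E_G\|F(I+\Lambda)^{-1/2}G\|_\infty .$$
By Anderson's inequality, $\Phi(\Lambda)\le M_Q$.

Since $(1+t)^{-1/2}\ge1-t/2$, the symmetric matrix $N=\mathbb E(I+\Lambda)^{-1/2}$ has all eigenvalues at least $127/128$. Jensen's inequality, followed by Anderson's, gives
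$$\mathbb E\,\Phi(\Lambda)\ge\mathbb E\|FNG\|_\infty\ge\tfrac{127}{128}M_Q .$$
Therefore $\Phi(\Lambda)\ge M_Q/2$ except with probability $1/64$.

By (C.4), the posterior probability that $\max_k|\hat f(x_k)-\theta_k|\le W$ is at most $CW/(\varsigma\Phi(\Lambda))$. So (2.3) implies
$$1-2\alpha-\tfrac18\le\tfrac1{64}+\frac{2CW}{\varsigma M_Q}.$$
As $\alpha<1/4$, we get $W\gtrsim\varsigma M_Q$. ∎

## Appendix B. Ideal weights

Assume A.1 and let $m$ be admissible. Below, $A\ge1$ is a constant, equal to $1$ in Case C.

**Lemma B.1.** *In Case S, let $f$ be bounded and let $\bar f$ be the step function with values $\bar f_k=\mathbb E[f(X)\mid X\in I_k]$. Then*
$$\mathbb E\big(f(X)-\bar f(X)\big)^2+\frac1d\sum_{I_k,I_l\text{ touching}}(\bar f_k-\bar f_l)^2\lesssim\mathcal E(f). \tag{B.1}$$
*In both cases, $\mathcal E(f_\theta)\le A\,\mathcal E(\theta)$.*

*Proof.* Let $G(z)=\mathbb E[f(X)\mid Z=z]$ and $v(x)=\int(f(x)-G)^2\,dP_x$, so that $\mathbb Ev(X)=\mathcal E(f)$. If $x$ and $y$ lie in equal or touching cells, then $\|x-y\|_\infty\le\delta$. Integrating
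$$(f(x)-f(y))^2\le2(f(x)-G)^2+2(f(y)-G)^2$$
against $P_x\wedge P_y$ gives $c_0(f(x)-f(y))^2\le2v(x)+2v(y)$. Average over $x\in I_k$ and $y\in I_l$, apply Jensen's inequality, and sum using $\pi_k\asymp1/d$. This proves (B.1).

Apply (B.1) to the step function $\theta$. It shows that $\mathbb E(f_\theta(X)-\theta(X))^2\lesssim\mathcal E(\theta)$. The last claim follows because $\sqrt{\mathcal E}$ is a seminorm dominated by the $L^2$-norm. In Case C it is trivial. ∎

**Lemma B.2.** *If the chain is irreducible, there are functions $w_1=0,w_2,\dots,w_d$ of $(X,Z)$ such that, for all $k,l$ and all $f\in\mathcal F$,*
$$\mathbb E[w_k\mid Z]=0,\qquad|\mathbb E[w_kf(X)]-f(x_k)|\le Aa_m,$$
$$\mathbb E(w_k-w_l)^2\le A\,R(k,l),\qquad|w_k-w_l|\le A\,R(k,l).$$

*Proof.* **Step 1: Between cells.** Let $u^k\in\mathbb R^d$, with $u^k_1=0$, solve $\mathcal E(u^k,\theta)=\theta_k-\theta_1$ for all $\theta$. Here $\mathcal E(\cdot,\cdot)$ is the bilinear form of $\mathcal E$.

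The function $u=u^k-u^l$ is harmonic off $\{k,l\}$, and $\mathcal E(u)=u_k-u_l=R(k,l)$. By the maximum principle its oscillation is $R(k,l)$. Put
$$w_k^0=u^k(X)-\mathbb E[u^k(X)\mid Z].$$
Then $\mathbb E[w_k^0\mid Z]=0$ and $\mathbb E[w_k^0\theta(X)]=\theta_k-\theta_1$. Also $\mathbb E(w_k^0-w_l^0)^2=R(k,l)$ and $|w_k^0-w_l^0|\le R(k,l)$. This settles Case C.

**Step 2: Within cells.** In Case S the weights $w^0_k$ may collect an approximation error in every cell through which current flows. We remove these errors exactly.

Let $K$ be the polynomial of degree less than $\beta$ with $\int_{[0,1]^r}K\phi=\phi(0)$ for all such polynomials $\phi$. With $p_X$ the density of $X$, put
$$K_k(x)=d\,K(m(x-x_k))\,1\{x\in I_k\}/p_X(x).$$
Then $\mathbb EK_k(X)=1$ and $|K_k|\lesssim d$. Taylor's theorem gives $|\mathbb E[K_k(X)f(X)]-f(x_k)|\lesssim a_m$ for $f\in\mathcal F$.

The discrepancy
$$e_k(x)=K_k(x)-K_1(x)-\mathbb E[w_k^0\mid X=x]$$
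has mean zero on every cell, by Step 1. For $k\ne l$ we have $R(k,l)\ge1/\pi_k\gtrsim d$. Hence both $\mathbb E(e_k-e_l)^2$ and $\|e_k-e_l\|_\infty$ are $O(R(k,l))$.

For $x,y$ in the same cell, let $\nu_{xy}=(P_x\wedge P_y)/\|P_x\wedge P_y\|$. This probability measure is symmetric in $(x,y)$, and $d\nu_{xy}/dP_x\le1/c_0$. Let $P^j$ be the law of $X$ given $X\in I_j$. For $x\in I_j$ define
$$w_k^1(x,z)=\int\big(e_k(x)-e_k(y)\big)\frac{d\nu_{xy}}{dP_x}(z)\,P^j(dy).$$
Then $\mathbb E[w_k^1\mid X]=e_k(X)$. For every bounded $g$, antisymmetry in $(x,y)$ gives
$$\mathbb E[w_k^1g(Z)]=\sum_j\pi_j\iint\big(e_k(x)-e_k(y)\big)\Big(\int g\,d\nu_{xy}\Big)P^j(dx)P^j(dy)=0 .$$

The map $e_k\mapsto w_k^1$ is linear, with norm at most $2/c_0$ in both $L^2$ and $L^\infty$. Thus $w_k=w_k^0+w_k^1$ satisfies the two bounds on increments and $\mathbb E[w_k\mid Z]=0$. Finally $\mathbb E[w_k\mid X]=K_k(X)-K_1(X)$, which gives the bias bound since $f(x_1)=0$. ∎

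## Appendix C. Results used from the literature

**(C.1)** On a connected network with $\sum_{k,l}c_{kl}=1$, the commute time between $k$ and $l$ is $R(k,l)$. Hence $t_{\rm hit}\le R\le2t_{\rm hit}$. Moreover $t_{\rm hit}\le t_{\rm cov}\le(1+\log d)\,t_{\rm hit}$ (Levin and Peres, 2017, Chapters 10 and 11).

**(C.2)** On such a network, $t_{\rm cov}\asymp M^2$ with universal constants (Ding, Lee and Peres, 2012). Along any sequence with $t_{\rm hit}=o(t_{\rm cov})$, one has $t_{\rm cov}\sim M^2/2$ (Zhai, 2018).

**(C.3)** For a metric space $(T,D)$, let $\gamma_2(T,D)=\inf\sup_t\sum_j2^{j/2}D(t,T_j)$. The infimum is over subsets with $|T_0|=1$ and $|T_j|\le2^{2^j}$. The expected supremum of a centred Gaussian process is equivalent to $\gamma_2$ of its canonical metric. Up to universal constants, $\gamma_2$ is at most the entropy integral, and it is subadditive over products with the sum metric (Talagrand, 2021, Chapter 2).

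**(C.4)** We use the standard inequalities of Anderson, Sudakov–Fernique and Borell. In addition, a nonzero centred Gaussian vector satisfies $\mathbb P(\|G-y\|_\infty\le u)\le Cu/\mathbb E\|G\|_\infty$ for all $y$ and $u>0$, with $C$ universal. This follows from Anderson's inequality and the S-inequality of Latała and Oleszkiewicz (1999).

**(C.5)** Suppose A.2(i) holds, $p\ge Cs$, and $n\ge Cs\log p\,\log^3(Cs\log p)$. Then, with probability at least $1-e^{-cn/s}$, $\|v^T\psi\|_n\ge\frac12\sqrt{c_0}\,\|v_S\|_2$ whenever $|S|\le s$ and $\|v_{S^c}\|_1\le\|v_S\|_1$ (Rudelson and Zhou, 2013).

**(C.6)** For independent vectors $V_i\in[0,\infty)^N$,
$$\mathbb E\max_j\sum_iV_{ij}\lesssim\max_j\sum_i\mathbb EV_{ij}+\log(2N)\,\mathbb E\max_{i,j}V_{ij}$$
(Chernozhukov, Chetverikov and Kato, 2015, Lemma 9).

**(C.7)** Let $\Lambda$ be a sum of independent positive semidefinite matrices of order at most $d$ and norm at most $b$, with $\mathbb E\Lambda=aI$. Then $\mathbb P(\|\Lambda\|\ge(1+u)a)\le d\,e^{-u^2a/(3b)}$ for $0<u\le1$ (Tropp, 2012).

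**(C.8)** For distinct points of the grid $\{1,\dots,m\}^r$, the effective resistance has order $\|k-l\|$, $\log(1+\|k-l\|)$ and $1$ for $r=1$, $r=2$ and $r\ge3$ (see Lyons and Peres, 2016, Chapter 2). For $r=1$ the free field is a random walk, so $\Gamma(m)\asymp\sqrt m$. For $r\ge2$ the stated order of $\Gamma(m)$ follows from a union bound and Sudakov's minoration on a subgrid of mesh $\sqrt m$.
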